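\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\g}{\mathfrak g}
\newcommand{\s}{\sigma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\not\leftrightarrow}

\title{Uncertainty Quantification at Criticality: Universality of the Ising--Kac Equation of State above Four Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the critical behavior of the Ising--Kac model in dimension $d\ge5$ is insensitive to model error. The alternative models are obtained by adding any sufficiently small, translation invariant, finite range interaction that respects the spin flip. It may involve any number of spins, have either sign, and reach beyond the range of the baseline. Every such Markov Random Field has a continuous phase transition, at a critical point that is Lipschitz in the perturbation. Its magnetization obeys Landau's equation of state up to absolute constants, on both sides of the transition and in a field. In particular the exponents of the susceptibility, the spontaneous magnetization and the critical isotherm are $1$, $1/2$ and $3$ on an open set of even interactions of each range. The proof builds a positive random current representation for two copies of a frustrated model, and combines it with a short derivation of the bubble condition that needs neither reflection positivity nor a lace expansion. As an application we find the exact order of the worst case bias at the critical point.
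\end{abstract}

\noindent\textbf{Key words.} Markov Random Fields, Uncertainty Quantification, Ising--Kac model, universality, critical exponents, random currents

\smallskip
\noindent\textbf{AMS subject classifications.} 82B20, 82B27, 60K35, 62H22

\section{Introduction}
A Markov Random Field (MRF) that is used for prediction is rarely the true model. Weak couplings are dropped, many-body terms are ignored, and the signs of the neglected terms are unknown. For a lattice system the central prediction is the phase diagram, and its most delicate part is the critical point. In this paper we ask whether the critical behavior of a baseline model survives such errors.

\medskip\noindent\textbf{Model uncertainty for phase diagrams:}
Birmpa and Katsoulakis \cite{BK} developed an uncertainty quantification (UQ) method for MRFs and applied it to an Ising--Kac baseline. If $p$ is the baseline pressure and $\eta$ bounds the relative entropy per site of an alternative model, the magnetization of the latter satisfies
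\begin{equation}\label{eq:KL}
\pm\tilde M(\beta,h)\le\inf_{\lambda>0}\frac{p(\beta,h\pm\lambda)-p(\beta,h)+\eta}{\lambda}.
\end{equation}
This places the true phase diagram in a band around the baseline one. A band of positive width cannot tell whether the true transition is continuous, where it occurs, or what its exponents are. The universality hypothesis predicts that a small spin-flip symmetric error only moves the critical temperature. The classical proofs of critical behavior do not apply, because they use correlation inequalities for ferromagnetic pair interactions.

\medskip\noindent\textbf{Main results:}
We prove this prediction for the thermodynamic exponents in dimension $d\ge5$. For a Kac baseline of large but finite range and every small even perturbation $W$ of finite range, there is a critical point $\beta_c=\beta_c(W)$ such that
\begin{equation}\label{eq:landau}
h+(\beta-\beta_c)_+M\;\asymp\;(\beta_c-\beta)_+M+M^3 .
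\end{equation}
The implied constants are absolute. The susceptibility diverges like $(\beta_c-\beta)^{-1}$, the specific heat stays bounded as $\beta\uparrow\beta_c$, and the renormalized coupling constant tends to zero (Theorem~\ref{thm:main}).

There are two new ingredients. First, we take two copies of the perturbed model and sum over some of the spins near each occurrence of $W$. The signed terms are then absorbed into a \emph{positive} measure on currents, for which the switching lemma is exact (Theorem~\ref{thm:cur}). Second, we derive the bubble condition from two differential inequalities, by dilating the level sets of a Fourier transform (Appendix~\ref{app:bubble}).

\medskip\noindent\textbf{Demonstration of UQ:}
The phase diagram of every alternative model agrees with that of the baseline up to a Lipschitz shift of $\beta$ and a bounded factor. At the baseline critical point, errors of size $\epsilon$ cause a worst case bias of order exactly $\epsilon^{1/2}$.

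\medskip\noindent\textbf{Related methods:}
For ferromagnetic pair interactions, mean field behavior above four dimensions is due to Aizenman \cite{A}, Fr\"ohlich \cite{F}, Aizenman and Graham \cite{AG}, and Aizenman and Fern\'andez \cite{AF}. Their input is the infrared bound. Sakai \cite{S} obtained it for spread-out ferromagnets by a lace expansion, so the exponents for $W=0$ are known.

For interactions of arbitrary sign, universality is known near the planar nearest neighbor model, which is exactly solvable. See \cite{GGM} for energy correlations and the preprint \cite{OAI} for spin correlations. Renormalization group methods treat weakly coupled continuous spins in four dimensions \cite{GK,BBS}. Stability at high or low temperature is studied for instance in \cite{U,YK}, and correlation inequalities for some non-ferromagnetic systems with a special symmetry are given in \cite{Sz}. To our knowledge, neither continuity of the transition nor these exponents had been proved for an open set of even Ising interactions in any dimension $d\ge3$.

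We borrow several ideas. Duplicated variables and currents come from \cite{Gi,GHS,A}, and conditioning on a cluster from \cite{AG,AF}. Our lower bounds on $M$ adapt \cite{ABF,DT}, and the extrapolation across $\beta_c$ follows \cite{AF}. Replacing the lace expansion by a bootstrap, and comparing two temperatures through an effective random walk, are ideas of \cite{DP,DMPS}. Level sets of characteristic functions are used in the spirit of Hal\'asz \cite{H}.

The article is organized as follows. Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:form} defines the alternative and reduced models. Section~\ref{sec:main} states the main results, and Section~\ref{sec:uq} applies them to UQ. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}
\subsection{The baseline and its graph}
Let $J$ be an even, finitely supported probability distribution on $\mathbb Z^d\setminus\{0\}$, with range $r$ in the maximum norm. We write $J_{xy}=J_{x-y}$ and assume:
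\begin{itemize}
\item[(J1)] $J_x>0$ for $1\le|x|_1\le5$, and each point of the support has a nearest neighbor in the support;
\item[(J2)] $|\hat J(k)|<1/2$ on $[-\pi,\pi]^d\setminus(-\pi/2,\pi/2)^d$, and $\|J\|_2\le\kappa$.
\end{itemize}
Here $\kappa$ is a small absolute constant. For example, let $\mathsf J$ be even, continuous, positive on the open unit ball and zero elsewhere. The Kac interaction $J_x\propto\mathsf J(\gamma x)$, $x\ne0$, satisfies both conditions for small $\gamma$, since $|\hat J(k)|\,|1-e^{ik_j}|\le\sum_x|J_x-J_{x+e_j}|\to0$.

We work on a large torus $\T=(\mathbb Z/N\mathbb Z)^d$ with a ghost vertex $\g$, and set $\s_\g=1$. The \emph{lattice edges} are the pairs $xy$ with $J_{xy}>0$. When the field $h\in[0,1]$ is positive there are also \emph{ghost edges} $x\g$. An edge is \emph{inside} $X\subset\T$ if its endpoints lie in $X\cup\{\g\}$. For $e=uv$ let $s_e=\s_u\s_v$, and let $\s_A=\prod_{x\in A}\s_x$.

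The set of sites within maximum norm distance $\ell$ of $X$ is $X^\ell$. The set of sites that occur an odd number of times in a list $x,y,\dots$ is $[xy\cdots]$; the ghost is not a site. Covariances are written $\av{f;f'}$. Constants $c,C$ are absolute, while $C_*$ may depend on $d$, $J$ and the range $R$ of the perturbation. All may change from line to line.

\subsection{Local products}
We use variables $c_e$, indexed by edges, each with values in $\{\pm1\}$ or in $\{0,\pm1\}$. An \emph{edge polynomial} is a real function of these variables, regarded as independent. It has a unique expansion $f=\sum_mf_m\prod_ec_e^{m_e}$, with $m_e\le1$ or $m_e\le2$ respectively. Put
\[
\|f\|=\sum_m|f_m|\,h^{-m(\g)},
\]
where $m(\g)$ is the total degree in the ghost edges. This norm is submultiplicative and dominates the supremum norm.

Two sites are \emph{$\ell$-adjacent} if $\{x\}^\ell\cap\{y\}^\ell\ne\emptyset$. A \emph{local product} of range $\ell$ and size $\delta\le1$ is a set function
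\[
\Xi(\Lambda)=\sum_{Z\subset\Lambda}\zeta_Z,\qquad\zeta_Z=\prod_Y\zeta_Y .
\]
Here $Y$ runs over the $\ell$-connected components of $Z$, the \emph{activity} $\zeta_Y$ is a polynomial in the edges inside $Y^\ell$, and $\|\zeta_Y\|\le\delta^{|Y|}$. We abbreviate $\Xi(\T)$ to $\Xi$. The range can always be increased. The product of two local products is a local product of size $3\delta$, with activities $\sum_{Z_1\cup Z_2=Z}\zeta_{Z_1}\zeta'_{Z_2}$.

\begin{lemma}\label{lem:poly}
If the activities are real numbers and $\delta$ is small in terms of $d$ and $\ell$, then $\Xi(\Lambda)>0$ and $|\Xi(\Lambda)/\Xi(\Lambda\setminus x)-1|\le C(d,\ell)\delta\le1/2$.
\end{lemma}
\begin{proof}
This is Dobrushin's induction on $|\Lambda|$ \cite{D}. We have
\[
\Xi(\Lambda)-\Xi(\Lambda\setminus x)=\sum_{Y\ni x}\zeta_Y\,\Xi(\Lambda\setminus Y^{2\ell}),
\]
summed over $\ell$-connected $Y\subset\Lambda$. By induction, $\Xi(\Lambda\setminus Y^{2\ell})\le2^{|Y^{2\ell}|}\Xi(\Lambda\setminus x)$. The number of such $Y$ grows at most exponentially in $|Y|$.
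\end{proof}

\section{Mathematical Formulation}\label{sec:form}
\subsection{Alternative models}
Let $W$ be a function of the spins in $[-R,R]^d$ with $W(-\s)=W(\s)$, and let $W_x$ be its translate to $x$. For $\beta\in[1/2,2]$, the alternative model is the measure on $\{\pm1\}^{\T}$ proportional to
\begin{equation}\label{eq:model}
\exp\Big\{\beta\sum_{\{x,y\}}J_{xy}\s_x\s_y+h\sum_x\s_x+\sum_xW_x(\s)\Big\}.
\end{equation}
It may change weights and add edges, so it covers Types I and II of \cite{BK}. No lattice rotation or reflection symmetry is assumed.

Let $p_N$ be the logarithm of its partition function divided by $N^d$, and $p=\lim p_N$. The magnetizations are $M_N=\partial_hp_N$ and the right derivative $M=\partial_h^+p$. At $h=0$, let $G_N(x)=\av{\s_0\s_x}$ and $\chi_N=\sum_xG_N(x)$.

The proofs also need inhomogeneous versions of \eqref{eq:model}. A \emph{full model} has couplings $j_e\in[J_e/4,2J_e]$ on the lattice edges, $j_e=h$ on the ghost edges, and arbitrary even functions $W_x$ on $\{x\}^R$ with $\|W_x\|_\infty\le3\epsilon_0$. An even function on a box is a polynomial in the nearest neighbor variables $s_e$. Hence the excess factor $\Lambda\mapsto\prod_{x\in\Lambda}e^{W_x}$ is a local product of range $R$ and size $C_*\epsilon_0$.

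\subsection{Reduced models and currents}
\begin{definition}\label{def:red}
A \emph{reduction} of a full model to $T\subset\T$ is a probability measure $\av\cdot_T$ on $\{\pm1\}^T$ proportional to $\Xi\exp\sum_{e\text{ inside }T}j_es_e$. Here $\Xi$ is a local product in the $s_e$ inside $T$, of range $\ell\in\{R,R+r+2\}$ and size $C_1\epsilon_0$. We require $\Xi(\Lambda)$ to be a constant multiple of $\prod_{x\in\Lambda}e^{W_x}$ whenever $\Lambda^\ell\subset T$.
\end{definition}

The constant $C_1=C_1(d,J,R)$ is fixed in Appendix~\ref{app:cond}. The full model is a reduction of itself. The \emph{free} reduction keeps those $W_x$ with $\{x\}^R\subset T$. We set $\av{\s_x\s_y}_T=0$ if $x$ or $y$ is a site outside $T$.

Take $\s$ from a full model and, independently, $\s'$ from a reduction to $T$. Put $\tau_x=\s_x\s'_x$ on $T$ and $\tau_\g=1$. The edges inside $T$ are called \emph{shared}. Set
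\[
(c_e,K_e)=\Big(\frac{s_e+s'_e}2,\,2j_e\Big)\ \text{ if $e$ is shared},\qquad (c_e,K_e)=(s_e,j_e)\ \text{ otherwise},
\]
and $\mathcal H=\sum_eK_ec_e$. Expand $e^{K_ec_e}=\sum_nw_e(n)c_e^n$. The coefficients are $1,\sinh K_e,\cosh K_e-1$ on shared edges and $\cosh K_e,\sinh K_e$ on the others.

A \emph{current} $n$ assigns one of these exponents to each edge, and $w(n)=\prod_ew_e(n_e)$. Its set of \emph{sources} $\partial n$ consists of the sites $x$ with $\sum_{e\ni x}n_e$ odd. We write $x\con y$ if $x$ and $y$ are joined by shared edges with $n_e>0$, and call the classes of this relation on $T\cup\{\g\}$ \emph{clusters}. Let $k(n)$ be the number of clusters not containing $\g$. Let $\mathcal F_B$ be the event that each of them meets $B$ in an even number of sites.

\section{Main Results}\label{sec:main}
\subsection{Universality}
\begin{theorem}\label{thm:main}
There are absolute constants $\kappa,c,C>0$ with the following property. Let $d\ge5$, let $J$ satisfy (J1) and (J2), and let $R\ge1$. There is $\epsilon_0=\epsilon_0(d,J,R)>0$ such that every model \eqref{eq:model} with $\|W\|_\infty\le\epsilon_0$ has a critical point $\beta_c=\beta_c(W)\in[0.9,1.6]$ for which the following hold.

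(a) For $\beta\in[1/2,2]$ and $0<h<1$, the magnetization is nondecreasing in $\beta$, continuous and concave in $h$, and
\[
c\le\frac{h+(\beta-\beta_c)_+M}{(\beta_c-\beta)_+M+M^3}\le C .
\]
In particular $M(\beta,0+)\asymp(\beta-\beta_c)_+^{1/2}$ and $M(\beta_c,h)\asymp h^{1/3}$.

(b) For $\beta<\beta_c$, the functions $G_N$ converge in $\ell^1$ to some $G\ge0$ with $\|G\|_2\le2$. The susceptibility $\chi=\sum_xG(x)$ satisfies
\[
1\le(\beta_c-\beta)\chi\le1+C\|J\|_2^2,
\]
and $\partial_\beta p(\beta,0)$ is Lipschitz on $[1/2,\beta_c)$.

(c) Let $\xi^2=\chi^{-1}\sum_x|x|^2G(x)$, let $u_4$ be the fourth Ursell function at $h=0$, and let $\bar u_4=\limsup_N\sum_{x,y,z}|u_4(0,x,y,z)|$. Then $\bar u_4/(\chi^2\xi^d)\to0$ as $\beta\uparrow\beta_c$.

(d) $|\beta_c(W)-\beta_c(W')|\le9\epsilon_0^{-1}\|W-W'\|_\infty$ for any two such perturbations.
\end{theorem}

Parts (b)--(d) are proved in Appendix~\ref{app:bubble}, and part (a) in Appendix~\ref{app:state}.

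\subsection{Random currents for frustrated models}
The next three results use only (J1). In them $\epsilon_0$ is small and $\vartheta=1+C_*\epsilon_0$. We always take $\vartheta\le1.01$.

\begin{theorem}\label{thm:cur}
Consider a full model and a reduction to $T$. For each $P\subset\T$ with $|P|\le4$ there is a positive measure $\pi^P(n)=\mathcal Z^{-1}w(n)2^{k(n)}\Psi^P(n)$, with $\mathcal Z$ independent of $P$, such that
\begin{equation}\label{eq:switch}
\av{\s_A}\av{\s_B}_T=\pi^P[\partial n=A\triangle B,\ \mathcal F_B],\qquad A\subset P,\quad B\subset P\cap T .
\end{equation}
Moreover $\Psi^P(n)\le\vartheta\Psi^{P'}(n')$ for all $P,P'$, whenever $n$ and $n'$ differ on at most one edge.
\end{theorem}

\begin{lemma}\label{lem:cond}
Take two copies of a full model. Let $U\subset\T$, and let $\nu$ prescribe the current on the edges with an endpoint in $U$, with value $0$ on those joining $U$ to $U^c=\T\setminus U$. For $A,B\subset P\setminus U$,
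\begin{equation}\label{eq:cond}
\pi^P[\nu,\ \partial n=\partial\nu\cup(A\triangle B),\ \mathcal F_B]=\pi^P[\nu,\ \partial n=\partial\nu\cup A]\;\mathsf E\av{\s_B}_{U^c},
\end{equation}
where $\mathsf E$ is an average over reductions to $U^c$ that does not depend on $B$. If $\nu$ also prescribes $0$ on all ghost edges of $U^c$, the same holds with reductions of the model at $h=0$. In both cases, if $P=A=\emptyset$, then \eqref{eq:cond} holds within a factor $\vartheta$ for all $B\subset U^c$ with $|B|\le4$.
\end{lemma}

When $A=\emptyset$, the event $\mathcal F_B$ in \eqref{eq:cond} is implied by the sources. We use the first form of the lemma when $U$ is the cluster of a site not joined to $\g$. We use the second when $U$ is the set $\mathcal A$ of sites joined to $\g$. Theorem~\ref{thm:cur} and Lemma~\ref{lem:cond} are proved in Appendix~\ref{app:cur}.

For a full model put $\tilde G_h(x,v)=\mathbf 1_{x=v}+\vartheta\sum_{u\in\T}\av{\s_x\s_u}j_{uv}$, and write $\tilde G$ when $h=0$.

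\begin{proposition}\label{prop:ineq}
Let $x,u,w$ be sites. Suppose that either $h=0$ and $y$ is a site, or $h>0$ and $y=\g$.

(i) Every reduction satisfies $0\le\av{\s_B}_T\le\av{\s_B}$ for $B\subset T$ with $|B|\le4$. Furthermore,
\begin{align}
\av{\s_x\s_y}-\av{\s_x\s_y}_T&\le\vartheta\sum_{z\in T,\,v\in T^c}\av{\s_x\s_z}_T\,j_{zv}\av{\s_v\s_y}\qquad(x\in T),\label{eq:SL}\\
\av{\s_x\s_y}-\av{\s_x\s_y}_T&\le\sum_{v\in T^c}\tilde G_h(x,v)\av{\s_v\s_y}.\label{eq:dep}
\end{align}

(ii) One has $\av{\s_x\s_y;\s_u\s_w}=\Gamma(x,u;w,y)+\Gamma(x,w;u,y)$, where
\begin{equation}\label{eq:up}
0\le\Gamma(x,u;w,y)\le\av{\s_x;\s_u}\av{\s_w\s_y}.
\end{equation}
If $h=0$ and $G(x,y)=\av{\s_x\s_y}$, then also
\begin{equation}\label{eq:tree}
\Gamma(x,u;w,y)\ge G(x,u)G(w,y)-\vartheta\sum_vG(x,v)G(v,u)\tilde G(w,v)G(v,y).
\end{equation}
\end{proposition}

These extend the Griffiths, Simon--Lieb \cite{L}, GHS, Lebowitz and tree diagram inequalities. The proof is in Appendix~\ref{app:ineq}.

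\section{UQ for Phase Diagrams}\label{sec:uq}
We keep the hypotheses of Theorem~\ref{thm:main}. In \eqref{eq:model} the parameter $\beta$ multiplies only the baseline. The physical temperature can be used as well.

\begin{corollary}
Let $\|W\|_\infty\le\epsilon_0/20$, and replace $W$ by $\beta W$ in \eqref{eq:model}. There is a unique $\beta_*\in(1/2,2)$ such that \eqref{eq:landau} holds with $\beta_*$ in place of $\beta_c$. For $\beta<\beta_*$ one has $\chi\asymp(\beta_*-\beta)^{-1}$.
\end{corollary}
\begin{proof}
By part (d), the function $\beta-\beta_c(\beta W)$ has slopes in $[1/2,3/2]$, and it changes sign on $[1/2,2]$. Let $\beta_*$ be its zero. The constants in (a) and (b) do not depend on the perturbation.
\end{proof}

\begin{corollary}
Write $M_W$ for the magnetization of \eqref{eq:model}. Within the range of Theorem~\ref{thm:main},
\[
M_W(\beta_c(W)+t,h)\asymp M_0(\beta_c(0)+t,h).
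\]
If $R\ge r$ and $0<\epsilon\le\epsilon_0$, the worst case bias at the baseline critical point satisfies
\[
c\,\epsilon^{1/2}\le\sup_{\|W\|_\infty\le\epsilon}\big|M_W(\beta_c(0),0+)-M_0(\beta_c(0),0+)\big|\le C_*\epsilon^{1/2}.
\]
\end{corollary}
\begin{proof}
The first claim and the upper bound follow from (a) and (d). For the lower bound take $W=\epsilon\sum_yJ_y\s_0\s_y$, which adds $2\epsilon$ to $\beta$.
\end{proof}

For comparison, (a) gives $p(\beta_c,\lambda)-p(\beta_c,0)\asymp\lambda^{4/3}$ for small $\lambda$. With $\eta$ proportional to $\epsilon$, as in \cite{BK}, the bound \eqref{eq:KL} is therefore of order $\epsilon^{1/4}$.

\medskip\noindent\textbf{Conclusion and future work.}
Above four dimensions, the critical predictions of the Ising--Kac model are robust to every small even error of finite range. The result has limits. The radius $\epsilon_0$ is very small and is not uniform in the Kac range. Condition (J1) excludes the nearest neighbor baseline. We do not determine the exponents that govern the spatial decay of correlations, and we do not treat odd perturbations or the exponents in $d\le4$.

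\appendix
\section{Construction of the Currents}\label{app:cur}
\subsection{Extracting coefficients}
Let $\nu$ prescribe exponents on a set of edges $E$. For an edge polynomial $f$, let $L_\nu f$ be the coefficient of $\prod_{e\in E}c_e^{\nu_e}$ in $f\prod_{e\in E}e^{K_ec_e}$, divided by $\prod_{e\in E}w_e(\nu_e)$. Then $L_\nu$ is a tensor product of one-edge functionals, each of which maps $1$ to $1$. On a shared edge,
\[
ce^{Kc}=c\cosh K+c^2\sinh K,\qquad c^2e^{Kc}=c\sinh K+c^2\cosh K .
\]
On any other edge, $ce^{Kc}=\sinh K+c\cosh K$. Since $K\le4$, each functional maps $c^m$ to a number of modulus at most $CK^{-m}$. Now $K_e\ge J_e/4$ on lattice edges and $K_e\ge h$ on ghost edges, so the functionals have norm at most $C_*$, uniformly in $h$. Hence $L_\nu$ maps a local product of size $\delta$ to the local product with activities $L_\nu\zeta_Y$, which has size $C_*\delta$.

\subsection{Absorbing the perturbation}
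The joint weight of $(\s,\s')$ is $e^{\mathcal H}\Xi$. Here $\Xi$ is the product of the two excess factors, a local product in the $s_e$ and $s'_e$. Let $\ell$ be its range, $\delta\le C_*\epsilon_0$ its size and $\zeta$ its activities. In general these are not functions of the $c_e$. The next lemma replaces them by activities that are. Put $\ell'=\ell+r+2$.

\begin{lemma}\label{lem:absorb}
Let $Y$ be $\ell'$-connected and $|P|\le4$. There is a polynomial $\hat\zeta_Y$ in the $c_e$ inside $Y^{\ell'}$, with $\|\hat\zeta_Y\|\le(C_*\delta)^{|Y|}$, such that the sum of $(\hat\zeta_Y-\zeta_Y)e^{\mathcal H}$ over the spins of both copies in $Y^{\ell+2}\setminus P$ vanishes. It depends on $P$ only through $P\cap Y^{\ell'}$.
\end{lemma}

\begin{proof}
Describe a configuration by $(\s,\tau)$. Call $\tau_x$ the \emph{type} of $x\in T$, and call the sites outside $T$ \emph{wild}. A lattice edge $e=uv$ is \emph{active} if it has a wild endpoint or two endpoints of equal type. Then $c_e=\s_u\s_v$, and otherwise $c_e=0$. The \emph{pattern} $\omega$ of a configuration is its set of active edges inside $Y^{\ell'}$. The \emph{star} of a site consists of the site and its $2d$ nearest neighbors.

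\emph{Step 1: changing types.} Given $\omega$, consider the sites of $Y^{\ell+2}\setminus P$ whose star lies in $T$ and has a single type. Choose a maximal subset $D=D(\omega)$ of them that contains no two nearest neighbors. Reversing the types on $D$ is a bijection from the configurations with pattern $\omega$ onto those with a certain pattern $\omega^*$.

After the reversal, the star of every $x\in Y^{\ell+2}\setminus P$ contains a wild site or both types. To see this, suppose that the star lies in $T$. If it meets $D$, it contains a site of $D$ together with a nearest neighbor of that site, and these now differ in type. If it misses $D$, it already had both types, by maximality.

Every star contains a site outside $P$. Therefore, for each $x\in Y^{\ell+1}$ and each sign $a$, there is a site $x_a$ with $|x-x_a|_1\le2$ that is wild or has new type $a$. Take $x_a=x$ when possible. If $x$ and $y$ are nearest neighbors, then by (J1) the sites $x_a$ and $y_a$ are equal or joined by an edge of $\omega^*$. For each $\ell$-component $X$ of $Y$, the set $X^{\ell+1}$ is connected by nearest neighbor steps. We conclude:
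\begin{itemize}
\item[($*$)] Two sites of $X^{\ell+1}$ with the same new type are connected in $\omega^*$. If $X^\ell$ contains a wild site, all sites of $X^{\ell+1}$ are connected to it in $\omega^*$.
\end{itemize}

\emph{Step 2: the new activity.} Put $x^\circ=x+e_1$ for $x\in D$, and $x^\circ=x$ otherwise. Then $x^\circ\notin D$. For $\alpha\in\{\pm1\}^D$, let $\Theta_\alpha$ act on configurations with pattern $\omega^*$ by reversing the types on $D$ and replacing $\s_x$ by $\alpha_x\s_{x^\circ}$ for $x\in D$. The result has pattern $\omega$. At each site $x$ it has spin $\pm\s_{x^\circ}$ and, if $x\in T$, type $\tau_{x^\circ}$. Let $\mathcal H_D$ be the part of $\mathcal H$ coming from the edges that meet $D$, and define
\begin{equation}\label{eq:zhat}
\hat\zeta_Y=\sum_\omega\mathbf 1[\text{the pattern is }\omega^*]\;e^{-\mathcal H_D}\,2^{-|D|}\sum_\alpha\big(\zeta_Ye^{\mathcal H_D}\big)\circ\Theta_\alpha .
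\end{equation}
Multiply the term indexed by $\omega$ by $e^{\mathcal H}$. Neither $\mathcal H-\mathcal H_D$ nor the sum over $\alpha$ depends on $(\s_x)_{x\in D}$. Summing over these spins cancels $2^{-|D|}$, and the sum over $\alpha$ runs through all values of the spins on $D$. By the bijection of Step 1, the total equals the sum of $\zeta_Ye^{\mathcal H}$ over configurations with pattern $\omega$. This proves the identity.

\emph{Step 3: \eqref{eq:zhat} is an edge polynomial.} Fix $\omega$ and $\alpha$. The indicator is a product of factors $c_e^2$ and $1-c_e^2$. When it equals one, and $u,v$ are connected in $\omega^*$, the product $\s_u\s_v$ is a monomial in the lattice variables $c_e$. Also $c_{x\g}\circ\Theta_\alpha=\pm c_{x^\circ\g}$.

Consider a lattice edge $uv$ with $u\in D$. If $uv\notin\omega$, then $c_{uv}\circ\Theta_\alpha=0$. Otherwise $c_{uv}\circ\Theta_\alpha=\pm\s_{u^\circ}\s_{v^\circ}$, and we claim that $u^\circ$ and $v^\circ$ are connected in $\omega^*$. If $v\in D$, then $u^\circ v^\circ$ is a translate of $uv$ and is active. If $v\notin D$, then (J1) gives a nearest neighbor $u'$ of $u$ that is adjacent to $v$. Both $u'$ and $u^\circ$ have the old type of $u$, so $u^\circ,u',v$ are connected in $\omega^*$. Hence $e^{\mathcal H_D}\circ\Theta_\alpha$, like $e^{-\mathcal H_D}$, is represented by a polynomial of norm at most $C_*^{|Y|}$.

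It remains to treat $\zeta_Y=\prod_X\zeta_X$, where $X$ runs over the $\ell$-components of $Y$. There are two cases.

Suppose that $X^\ell\subset T$. By Definition~\ref{def:red}, the function $\zeta_X=\sum_{\Lambda\subset X}(-1)^{|X\setminus\Lambda|}\Xi(\Lambda)$ is even in each copy and symmetric under their exchange. It is thus a combination of the functions
\[
\s_B\s'_{B'}+\s_{B'}\s'_B=\s_{B\triangle B'}(\tau_B+\tau_{B'}),\qquad B,B'\subset X^\ell\text{ of even size},
\]
with coefficients of total modulus at most $(C_*\delta)^{|X|}$. The number $\tau_B+\tau_{B'}$ is determined by $\omega$. It vanishes unless $B\triangle B'$ has an even number of sites of each type. In that case we pair sites of equal type, and ($*$) shows that $\s_{B\triangle B'}\circ\Theta_\alpha$ is a monomial in the $c_e$, up to sign.

Suppose instead that $X^\ell$ contains a wild site $z$. On shared lattice edges $s'_e=\pm s_e$, with the sign determined by $\omega$. On shared ghost edges $s'_{x\g}=2c_{x\g}-\s_x\s_zc_{z\g}$. The excess factor of the full model has no ghost variables. So $\zeta_X$ is a combination of even monomials $\s_B$, $B\subset X^\ell$, times monomials in the ghost variables $c_{x\g}$. This rewriting does not increase ghost degrees and costs a factor at most $C_*^{|X|}$. By ($*$), each $\s_B\circ\Theta_\alpha$ is again a monomial up to sign.

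There are at most $C_*^{|Y|}$ patterns, and the bound on the norm follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cur}}
Regard $\Xi$ as a local product of range $\ell'$, and let $\hat\Xi$ have the activities $\hat\zeta_Y$. The neighborhoods $Y^{\ell'}$ of different components of a set are disjoint, so Lemma~\ref{lem:absorb} can be applied to one component at a time. It follows that $\s_A\s'_Be^{\mathcal H}\Xi$ and $\s_A\s'_Be^{\mathcal H}\hat\Xi$ have the same sum over all spins. With $\Psi^P(n)=L_n\hat\Xi$ we have
\[
e^{\mathcal H}\hat\Xi=\sum_nw(n)\Psi^P(n)\prod_ec_e^{n_e},\qquad
\prod_ec_e^{n_e}=\s_{\partial n}\mathbf 1[\tau\text{ is constant on each cluster}].
\]
Now $\s_A\s'_B=\s_{A\triangle B}\tau_B$. The sum over $\s$ forces $\partial n=A\triangle B$, and the sum over $\tau$ gives $2^{k(n)}\mathbf 1_{\mathcal F_B}$. This is \eqref{eq:switch}.

The number $\Psi^P(n)$ is a local product with real activities and size $C_*\epsilon_0$, so it is positive by Lemma~\ref{lem:poly}. Remove the sites within distance $\ell'$ of $P\cup P'$ or of the changed edge. The local products $\Psi^P(n)$ and $\Psi^{P'}(n')$ agree on what remains. At most $C_*$ sites were removed, so Lemma~\ref{lem:poly} bounds their ratio. \qed

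\subsection{Proof of Lemma~\ref{lem:cond}}\label{app:cond}
Here $\ell=R$ and $\ell'=R+r+2$. The factor $2^{k(n)}$ splits between $U$ and $U^c$. Summing over the edges not prescribed by $\nu$ shows that the left side of \eqref{eq:cond} is a constant, depending only on $\nu$, times
\begin{equation}\label{eq:condsum}
\sum_{\s,\s'\in\{\pm1\}^{U^c}}\s_A\s'_B\,e^{\mathcal H'}L_\nu\hat\Xi .
\end{equation}
The function $\mathcal H'$ is the part of $\mathcal H$ carried by those edges.

If $Y^{\ell'}\subset U^c$, then $L_\nu\hat\zeta_Y=\hat\zeta_Y$ in the first form of the lemma. In the second form, $L_\nu$ sets the ghost variables of $\hat\zeta_Y$ to zero. As there are no wild sites, these enter \eqref{eq:zhat} only through $\mathcal H_D$, so the result is the activity constructed for $h=0$. In both forms, Lemma~\ref{lem:absorb} lets us put $\zeta_Y$ back for all such $Y$. This replaces $L_\nu\hat\Xi$ in \eqref{eq:condsum} by a local product $\Xi'$ in the $s_e,s'_e$ inside $U^c$. It has range $\ell'$ and size $C_*\epsilon_0$, and
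\[
\Xi'(\Lambda)=\prod_{x\in\Lambda}e^{W_x(\s)}\prod_{x\in\Lambda}e^{W_x(\s')}\qquad\text{if }\Lambda^{\ell'}\subset U^c .
\]

Next expand the first copy alone, using $e^{j_es_e}=\cosh j_e+s_e\sinh j_e$. For each set $m$ of edges, the corresponding coefficient $L_m\Xi'$ is a local product in the $s'_e$. By the last display it defines a reduction $\av\cdot^m$ to $U^c$. Its size is at most $C_*\epsilon_0$. We let $C_1$ be this constant, enlarged to cover the free reductions; only two copies of a full model were used to obtain it.

Summing over $\s$ turns \eqref{eq:condsum} into $\sum_{\partial m=A}q_m\av{\s_B}^m$, with weights $q_m>0$ that do not depend on $B$. Comparing with $B=\emptyset$ gives \eqref{eq:cond}.

Finally let $P=A=\emptyset$ and $|B|\le4$. Start from the sum of $\s'_Be^{\mathcal H'}\Xi'$, and apply Lemma~\ref{lem:absorb}, with $B$ in place of $P$, to the $Y$ with $Y^{\ell'}\subset U^c$. This produces the left side of \eqref{eq:cond}, except that $\Psi^\emptyset$ has different activities when $Y^{\ell'}$ meets $B$. By Lemma~\ref{lem:poly} the change is a factor between $\vartheta^{-1}$ and $\vartheta$. \qed

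\section{Proof of Proposition~\ref{prop:ineq}}\label{app:ineq}
(i) By \eqref{eq:switch}, $\av{\s_B}_T=\pi^B[\partial n=B,\mathcal F_B]\le\pi^B[\partial n=B]=\av{\s_B}$.

For $x\in T$, the left side of \eqref{eq:SL} is the mass of $\{\partial n=[xy],\ x\ncon y\}$. On this event there is a path of odd edges from $x$ to $y$. It leaves the cluster of $x$ through a lattice edge $zv$ with $z\in T$ and $v\in T^c$. Setting $n_{zv}=0$ and changing $P$ costs a factor at most $\vartheta\tanh j_{zv}$. The new current has sources $[xyzv]$ and lies in $\mathcal F_{[xz]}$. So \eqref{eq:switch} gives \eqref{eq:SL}, and hence \eqref{eq:dep}. For $x\notin T$, the term $v=x$ already gives \eqref{eq:dep}.

(ii) Take two copies of the full model, and let $P$ be the set of sites among $x,y,u,w$. By \eqref{eq:switch} the covariance equals $\pi^P[\partial n=[xyuw],\ x\ncon y]$. On this event the cluster $U$ of $x$ misses $\g$, so it has an even number of sources. It therefore contains exactly one of $u,w$. This gives the decomposition, with
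\[
\Gamma(x,u;w,y)=\pi^P\big[\partial n=[xyuw],\ u\in U,\ w,y\notin U\big]=\sum_\nu\pi^P[\nu,\ \partial n=[xu]]\;\mathsf E\av{\s_w\s_y}_{U^c}.
\]
The second equality is Lemma~\ref{lem:cond}, where $\nu$ describes the cluster of $x$ and has sources $[xu]$. The weights add up to $\pi^P[\partial n=[xu],\ x\ncon\g]=\av{\s_x;\s_u}$, so (i) gives \eqref{eq:up}. For \eqref{eq:tree}, apply \eqref{eq:dep} to $\av{\s_w\s_y}_{U^c}$ and use
\[
\pi^P[\partial n=[xu],\ v\in U]\le\vartheta\,\pi^{\{x,u,v\}}[\partial n=[xu],\ \mathcal F_{[xv]}]=\vartheta\,G(x,v)G(v,u).\qquad\qed
\]

\section{The Bubble Condition}\label{app:bubble}
In this appendix $h=0$, the model is \eqref{eq:model}, and $\delta_0$ is the unit mass at the origin.

\subsection{Differential inequalities and the thermodynamic limit}
We first work on the torus and drop the index $N$. Put $F=J*G$ and $\mathcal B=\|F\|_2^2$. Inequality \eqref{eq:SL} with $T=\{0\}$ gives
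\begin{equation}\label{eq:GF}
G\le\tilde G=\delta_0+\vartheta\beta F\le\delta_0+3F .
\end{equation}
Thus $\chi\le(1-\vartheta\beta)^{-1}$ when $\vartheta\beta<1$. Since $J_0=0$ and $J\le F$, we also get $F(0)\le\vartheta\beta\mathcal B$, and so
\begin{equation}\label{eq:b}
\vartheta\,(F*\tilde G)(0)\le5\mathcal B .
\end{equation}
Now $\partial_\beta G(y)=\sum_{u,w}J_{uw}\Gamma(0,u;w,y)$. By \eqref{eq:up}, \eqref{eq:tree} and \eqref{eq:b}, $G$ is nondecreasing in $\beta$ and
\begin{equation}\label{eq:ode}
0\le\partial_\beta F\le F*F,\qquad1-5\mathcal B\le-\partial_\beta\chi^{-1}\le1 .
\end{equation}

Suppose that $\liminf\chi_N(\beta)<\infty$. Let $G^{(m)}(u)=\av{\s_0\s_u}_T$ for the free reduction to $T=[-m,m]^d$, and let $\varphi_m=\vartheta\beta\sum_{u\in T,v\notin T}G^{(m)}(u)J_{uv}$. Each $u$ contributes to at most $r$ values of $m$, and $G^{(m)}\le G_N$ for large $N$. Hence $\sum_m\varphi_m<\infty$. By \eqref{eq:SL},
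\[
\|G_N-G^{(m)}\|_1\le\varphi_m\chi_N .
\]
It follows that $\chi_N$ is bounded and that $G_N$, viewed as a function on a centered box, converges in $\ell^1(\mathbb Z^d)$. Its convolutions then converge too. If $\liminf\chi_N=\infty$, set $\chi=\infty$.

In both cases $\chi_N^{-1}\to\chi^{-1}$, which is nonincreasing and $1$-Lipschitz. Define
\[
\beta_c=\sup\{\beta\le2:\chi(\beta)<\infty\}\ge\vartheta^{-1}.
\]
Below $\beta_c$ the integrated form of \eqref{eq:ode} holds on $\mathbb Z^d$, and $F$ is continuous in $\beta$ with values in $\ell^1$.

\subsection{The bootstrap}
\begin{lemma}\label{lem:bubble}
Let $Q=\|F*F\|_2^2$. For $\beta<\beta_c$, one has $\mathcal B\le C\|J\|_2^2$ and $Q\le C\chi^{7/4}$.
\end{lemma}
\begin{proof}
Put $\mathsf K=4^{36}$. Suppose that $5\mathcal B\le1/(2\mathsf K)$ on $[1/2,\bar\beta]$, where $\bar\beta<\beta_c$. Let $\beta'<\beta\le\bar\beta$ satisfy $\chi\le\mathsf K\chi'$, where primes denote values at $\beta'$. By \eqref{eq:ode},
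\[
(\beta-\beta')\chi'\le\frac{1-1/\mathsf K}{1-1/(2\mathsf K)}\le z:=1-\frac1{2\mathsf K}.
\]
The series $\bar F=\sum_{n\ge0}(\beta-\beta')^n(F')^{*(n+1)}$ thus converges in $\ell^1$, and it solves $\partial_\beta\bar F=\bar F*\bar F$. Gronwall's inequality for $\|(F-\bar F)_+\|_1$ gives $F\le\bar F$. Let $f=\hat F'/\chi'$, and integrate against normalized Lebesgue measure on $[-\pi,\pi]^d$. All terms of the series are nonnegative, so we may increase $\beta-\beta'$ to $z/\chi'$. Parseval's identity then gives
\[
Q\le(\chi')^4\int\frac{f^4}{(1-zf)^4},\qquad Q'=(\chi')^4\int f^4 .
\]

Let $V(t)$ be the measure of $\{1-f\le t\}$. The function $f$ is the characteristic function of an even probability distribution, so $1-f(2k)\le4(1-f(k))$. Also $|f|\le|\hat J|$. For $t\le1/2$, condition (J2) therefore places $\{1-f\le t\}$ inside $(-\pi/2,\pi/2)^d$, where $k\mapsto2k$ is injective. Consequently $V(4t)\ge2^dV(t)$. Since $d\ge5$,
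\[
V(4^{-j}/2)\le2^{-5j}V(1/2)\le2^{-5j}\cdot16\int f^4 .
\]
On $\{f<1/2\}$ we have $1-zf\ge1/2$. On $\{f\ge1/2\}$ we have $1-zf\ge\max\{1-f,1/(2\mathsf K)\}$. Splitting at the levels $1-f=4^{-j}/2$ yields
\[
\frac Q{Q'}\le16+16\sum_{j=0}^{36}(8\cdot4^j)^4\,2^{-5j}\le2^{18}\mathsf K^{3/2}=\mathsf K^{7/4}.
\]

At $\beta=1/2$ we have $1\le\chi\le3$, so $\mathcal B\le9\|J\|_2^2$ and $Q\le81\|J\|_2^2$. Iterating the last bound gives $Q\le81\|J\|_2^2(\mathsf K\chi)^{7/4}$ on $[1/2,\bar\beta]$. By \eqref{eq:ode}, $\chi(\beta)\le2/(\bar\beta-\beta)$ and
\[
\mathcal B(\bar\beta)^{1/2}\le3\|J\|_2+\int_{1/2}^{\bar\beta}Q^{1/2}\,d\beta\le\|J\|_2\Big(3+9\mathsf K\int_0^{3/2}(2/t)^{7/8}\,dt\Big)\le147\,\mathsf K\|J\|_2 .
\]
For small $\kappa$ this makes $5\mathcal B(\bar\beta)\le1/(4\mathsf K)$. The assumption holds at $\bar\beta=1/2$ and $\mathcal B$ is continuous, so it holds for all $\bar\beta<\beta_c$.
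\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)--(d)}
(b) By Lemma~\ref{lem:bubble} and \eqref{eq:ode}, $\chi^{-1}$ decreases at a rate between $1-C\|J\|_2^2$ and $1$ on $[1/2,\beta_c)$. It starts at a value at most $1$, so $\beta_c\le1.6$. By continuity $\chi^{-1}(\beta_c)=0$, and the bounds on $\chi$ follow. The bound on $\|G\|_2$ follows from \eqref{eq:GF}. Finally \eqref{eq:up} gives $\partial_\beta^2p_N=\frac12\sum_xJ_x\partial_\beta G_N(x)\le\frac12\mathcal B_N$.

(c) By \eqref{eq:up} and \eqref{eq:tree}, $\bar u_4\le C\chi^4$. By Chebyshev's inequality, half of the mass $\chi^2$ of $F*F$ lies within distance $C_*(1+\xi)$ of the origin. The Cauchy--Schwarz inequality then gives $\chi^4\le C_*(1+\xi)^dQ$. So $\chi^{9/4}\le C_*(1+\xi)^d$, and the ratio in (c) is $O(\chi^{-1/4})$.

(d) Let $\phi$ be an even function on $\{v\}^R$ with $\|\phi\|_\infty\le\epsilon_0$. Multiplying the weight \eqref{eq:model} by $1\pm\phi$ gives two full models, with two-point functions $G^\pm$. They have the same free reduction to $\T\setminus\{v\}$ as the original model. By Proposition~\ref{prop:ineq}(i),
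\[
\frac{\pm\av{\s_0\s_y;\phi}}{1\pm\av\phi}=G^\pm(0,y)-G(0,y)\ge-\tilde G(0,v)G(v,y).
\]
Hence $|\av{\s_0\s_y;\phi}|\le2\tilde G(0,v)G(v,y)$. Sum over $v$ and $y$. The derivative of $\chi_N$ along the segment from $W$ to $W'$ then has modulus at most $8\epsilon_0^{-1}\|W-W'\|_\infty\chi_N^2$. So $\chi^{-1}$ is $8\epsilon_0^{-1}$-Lipschitz in $W$. Evaluate it at the smaller of the two critical points and use (b). \qed

\section{The Equation of State}\label{app:state}
Now $h>0$. The symbols $G,F,\tilde G,\mathcal B,\chi$ still refer to zero field, at the same $\beta$. Currents refer to two copies of \eqref{eq:model}, and we drop $N$ in statements about the torus.

Proposition~\ref{prop:ineq}(ii) with $y=\g$ shows that the third Ursell function is nonpositive, so $M$ is concave in $h$. It also gives
\begin{equation}\label{eq:burgers}
0\le\partial_\beta M=\sum_{u,w}J_{uw}\Gamma(0,u;w,\g)\le M\partial_hM .
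\end{equation}
By concavity, $\partial_hM\le1/h$ and $M\le\chi h$. In particular $p$ is differentiable in $h\in(0,1)$, and $M_N\to M$ there.

Let $\mathbb P$ be $\pi^\emptyset$ restricted to $\{\partial n=\emptyset\}$. It is a probability measure. Let $a_x=\mathbf 1[x\in\mathcal A]$, where $\mathcal A$ is the set of sites joined to $\g$. By Theorem~\ref{thm:cur},
\begin{equation}\label{eq:dens}
\vartheta^{-1}M^2\le\mathbb Ea_x\le\vartheta M^2 .
\end{equation}
Conditioning on $\mathcal A$ by Lemma~\ref{lem:cond} gives
\begin{equation}\label{eq:holes}
\av{\s_x;\s_y}=\pi^{\{x,y\}}[\partial n=[xy],\ x\ncon\g]=\sum_\nu\pi^{\{x,y\}}[\nu,\ \partial n=\emptyset]\;\mathsf E\av{\s_x\s_y}_{\mathcal A^c}\le G(x,y).
\end{equation}
The reductions here have zero field. So the field acts on correlations by making holes of density about $M^2$.

\subsection{Lower bounds on the magnetization}
Let $0\notin\mathcal A$. Apply \eqref{eq:SL} at zero field to a reduction to $\mathcal A^c$, and sum over $y$:
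\[
\chi\le\sum_y\av{\s_0\s_y}_{\mathcal A^c}+3\chi\sum_{u\notin\mathcal A,\,w\in\mathcal A}\av{\s_0\s_u}_{\mathcal A^c}J_{uw}.
\]
Average with $\mathsf E$ and $\mathbb P$, using the last assertion of Lemma~\ref{lem:cond}. With \eqref{eq:dens} this gives
\[
\chi(1-\vartheta M^2)\le\vartheta^2\partial_hM+3\vartheta^2\chi\sum_{u,w}J_{uw}\,\pi^{\{0,u,w\}}[\partial n=[0u],\ 0\ncon\g,\ w\con\g].
\]
In the last term, condition on the cluster of $0$ and use \eqref{eq:cond} with $A=B=\{w\}$. Since $\av{\s_w}_{U^c}\le M$, the mass is at most $M\,\Gamma(0,u;w,\g)$. Therefore
\begin{equation}\label{eq:low}
1\le4\big(M^2+\chi^{-1}\partial_hM+M\partial_\beta M\big).
\end{equation}

As long as $M^2\le1/8$, inequalities \eqref{eq:burgers} and \eqref{eq:low} give $1\le8(\chi^{-1}+M^2)\partial_hM$. Integrate in $h$, let $N\to\infty$, and use $\chi^{-1}\le(\beta_c-\beta)_+$. For $\beta>\beta_c$ we can also integrate \eqref{eq:low} in $\beta$, because $\chi_N^{-1}\partial_hM_N\le\chi_N^{-1}/h\to0$ there. The two results are
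\begin{equation}\label{eq:lowers}
h\le C\big((\beta_c-\beta)_+M+M^3\big),\qquad(\beta-\beta_c)_+\le CM^2 .
\end{equation}
Both are trivial when $M^2\ge1/8$.

\subsection{Breakdown of linear response}
\begin{lemma}\label{lem:nonlin}
There is an absolute $\rho\in(0,1/2)$ such that, if $\kappa$ and $\epsilon_0$ are small, then
\[
M(\beta,h)\le\chi^{-1/2}+(1-2\rho)\chi h\qquad\text{for }\beta<\beta_c,\ 0<h<1 .
\]
\end{lemma}
\begin{proof}
We work on a torus so large that $\mathcal B\le C\kappa^2$ and $\|\tilde G\|_2\le2$.

\emph{Step 1: the holes are not clumped.} Fix sites $v,w$, and let $\mathbb P'$ be $\pi^{\{v,w\}}$ restricted to $\{\partial n=\emptyset\}$. Then $\mathbb P'(w\con\g)=\mathbb P'(v\con\g)=M^2$ exactly. On $\{v\ncon\g\}$, condition on the cluster $U$ of $v$ and on its current, and put $\Sigma=\sum_{z\in U}\tilde G_h(w,z)$.

If $w\notin U$, apply \eqref{eq:cond} first with $A=B=\{w\}$, and then with $A=\emptyset$, $B=\{w\}$. The conditional probability of $w\con\g$ becomes a product of two averages of $\av{\s_w}_{U^c}$. By \eqref{eq:dep} it is at least $M^2(1-\Sigma)_+^2\ge M^2(1-2\Sigma)$. If $w\in U$, then $\Sigma\ge1$ and the same bound is trivial. Subtracting from $\mathbb P'(w\con\g)$, we get
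\[
\mathbb P'(v,w\in\mathcal A)\le M^4+2M^2\sum_z\mathbb P'(v\con z,\ v\ncon\g)\,\tilde G_h(w,z).
\]
Conditioning on $\mathcal A$ and applying \eqref{eq:cond} twice in the same way gives $\mathbb P'(v\con z,\ v\ncon\g)\le\vartheta G(v,z)^2$. By \eqref{eq:holes}, $\tilde G_h\le\tilde G+3M^2$. With $G^2$ the pointwise square, it follows that
\[
\mathbb Ea_va_w\le CM^2\big(M^2+(G^2*\tilde G)(w-v)\big).
\]
Put $S=4F*a$. Since $\|G^2\|_1\le4$ and $\|F*\tilde G\|_\infty\le2\mathcal B^{1/2}$, we have for all $w$ and $x$
\begin{equation}\label{eq:clump}
\mathbb E\,a_wS_x\le CM^2(M^2\chi+\kappa).
\end{equation}

\emph{Step 2: the holes lower the susceptibility.} Fix $\mathcal A$. For $0\le\theta\le1/10$, consider the zero field full model with couplings $\beta J_{uw}(1-\theta a_u-\theta a_w)$ and perturbation $W$. Let $G_\theta$ be its two-point function, and put
\[
\chi_\theta(x)=\sum_yG_\theta(x,y),\qquad X_\theta=N^{-d}\sum_x\chi_\theta(x).
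\]
We have
\begin{equation}\label{eq:dtheta}
-\partial_\theta G_\theta(x,y)=\beta\sum_{u,w}J_{uw}\,a_w\av{\s_x\s_y;\s_u\s_w}_\theta .
\end{equation}
By \eqref{eq:up}, $G_\theta\le G$. Using \eqref{eq:up} again, together with \eqref{eq:GF},
\[
\chi-\chi_\theta(x)\le\theta\beta\chi\,\big((G+F)*a\big)(x)\le\tfrac15\chi(1+S_x).
\]
Since $0\le\chi_\theta\le\chi$, this implies $\chi_\theta(u)\chi_\theta(w)\ge\frac15\chi^2(3-S_u-S_w)$. Now insert \eqref{eq:tree} into \eqref{eq:dtheta}, and bound the tree term by $G_\theta\le G$ and \eqref{eq:b}:
\[
-\partial_\theta X_\theta\ge2\beta\chi^2N^{-d}\sum_wa_w\Big(\frac35-5\mathcal B-\frac{S_w+(J*S)_w}5\Big).
\]
By \eqref{eq:dens} and \eqref{eq:clump}, each summand has expectation at least $M^2(\frac12-C\kappa-CM^2\chi)$. This is at least $M^2/4$ when $\kappa$ is small and $M^2\chi\le c_0$, for an absolute $c_0\le1$. In that case
\[
\mathbb EX_{1/10}\le\chi(1-M^2\chi/40).
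\]

\emph{Step 3: conclusion.} Only edges that meet $\mathcal A$ were weakened. So every reduction in \eqref{eq:holes} is also a reduction of the model with $\theta=1/10$. Proposition~\ref{prop:ineq}(i) and \eqref{eq:holes} give $\partial_hM\le\vartheta\,\mathbb EX_{1/10}$.

Take $\epsilon_0$ so small that $\vartheta\le1+c_0/200$, and put $\rho=c_0/100$. If $M^2\chi$ reaches $c_0$ at some field, then $\partial_hM\le(1-2\rho)\chi$ at that field, and by concavity at all larger ones. At smaller fields $M\le\chi^{-1/2}$. Integrate in $h$ and let $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Let $t>0$ be smaller than a suitable absolute constant, and put
\[
\beta_1=\beta_c-t,\qquad\beta_2=\beta_c+\rho t/4,\qquad m=4t^{1/2}/\rho,\qquad h(\beta)=t^{3/2}+(\beta_2-\beta)m .
\]
Then $h(\beta)\in(0,1)$ on $[\beta_1,\beta_2]\subset[1/2,2]$. By part (b), $\chi(\beta_1)\ge1/t$, and $(1-2\rho)\chi(\beta_1)\le(1-\rho)/t$ if $\kappa$ is small. Lemma~\ref{lem:nonlin} gives
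\[
M(\beta_1,h(\beta_1))\le2t^{1/2}+(1-\rho)(1+\rho/4)m<m .
\]
The same holds for $M_N$ when $N$ is large. By \eqref{eq:burgers},
\[
\frac d{d\beta}\big(M_N(\beta,h(\beta))-m\big)\le(M_N-m)\,\partial_hM_N,
\]
so $M_N<m$ along the whole segment. Hence $M(\beta_c+\rho t/4,\,t^{3/2})\le4t^{1/2}/\rho$.

Since $M$ is nondecreasing in both variables and is at most $1$, we obtain
\[
M\le C\big(h^{1/3}+(\beta-\beta_c)_+^{1/2}\big),\qquad\text{and so}\qquad M^3\le C\big(h+(\beta-\beta_c)_+M\big).
\]
Also $(\beta_c-\beta)_+M\le Ch$, by $M\le\chi h$ and part (b). Together with \eqref{eq:lowers}, these inequalities prove (a). \qed

\end{document}
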